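# A Schur complement proof of the $\mathcal U$-Lagrangian theorem for maximum eigenvalue functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the largest eigenvalue of a $C^k$ symmetric matrix-valued mapping, $2\le k\le\infty$, when this eigenvalue is a convex function of the parameter. We give a short proof that, under transversality, the $\mathcal U$-Lagrangian associated with a relative interior subgradient is $C^k$ near the origin, and we compute its Hessian there. For $C^\infty$ matrix convex mappings this is the main theorem of Huang, Lu, Pang and Xia (2017), with one necessary correction: their Hessian formula omits a term containing the second derivative of the mapping. The proof applies the implicit function theorem once, to a Schur complement, and uses no perturbation theory for eigenvectors. It also covers exact penalty functions of matrix convex inequalities at nondegenerate active points, where transversality fails.

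**Keywords** Nonsmooth optimization · Eigenvalue optimization · $\mathcal{VU}$-decomposition · $\mathcal U$-Lagrangian · Schur complement · Second-order derivative

**Mathematics Subject Classification** 15A18 · 52A41 · 90C22 · 90C25 · 49J52

## 1 Introduction

Minimizing the largest eigenvalue of a symmetric matrix is a basic task in control, structural design and combinatorial relaxation; see Lewis and Overton (1996). The model problem is

$$(P)\qquad \min_{x\in R^m} f(x):=\lambda_1(A(x)),$$

with a smooth mapping $A:R^m\to S_n$. The largest eigenvalue is often multiple at a solution, and $f$ is then typically nondifferentiable. Second-order methods therefore work along the set where the multiplicity stays fixed (Overton and Womersley 1995; Shapiro and Fan 1995). For convex $f$, the $\mathcal U$-Lagrangian of Lemaréchal et al. (2000) expresses this idea by minimizing out the directions of nonsmoothness.

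Oustry (1999) proved that, for affine $A$ and under transversality, the $\mathcal U$-Lagrangian at a relative interior subgradient is $C^\infty$ near the origin, and he computed its Hessian. Huang et al. (2017, Theorem 3.5) extended the argument to matrix convex mappings. Their proof describes the manifold of constant multiplicity through a smooth basis of an invariant subspace. Continuity properties of the $\mathcal U$-Lagrangian and a complementarity argument on ranks then place the minimizers on that manifold. Finally, a smooth multiplier is constructed and the resulting gradient is differentiated, which requires the derivative of the basis.

Other routes pass through a general theory. Mifflin and Sagastizábal (2000) use primal-dual gradient structure, which for $\lambda_1$ is again built from smoothly varying orthonormal vectors; see also Hare et al. (2019). Partial smoothness (Lewis 2003) yields a smooth $\mathcal U$-Lagrangian and relates its Hessian to the geometry of the active manifold (Miller and Malick 2005; Liu 2026). To apply it, one first needs the manifold, the smoothness of $\lambda_1$ on it and the continuity of $\partial\lambda_1$ along it, and the curvature must still be computed. The work closest to ours is Shapiro (2003), where $\lambda_1$ is reduced to the largest eigenvalue of a smaller matrix by means of a smooth basis of the invariant subspace.

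The goal of this paper is a proof that needs none of these constructions. The smaller matrix does not have to reproduce the value of $f$. It only has to detect the sign of $f(x)-t$, and an explicit Schur complement $S(x,t)$ of $A(x)-tI$ does that. The proof then has three steps:

1. Solve $S=0$ by the implicit function theorem.
2. Check by the mean value inequality that the solution is the minimizer in the $\mathcal U$-Lagrangian.
3. Take the scalar product of the equation $S=0$ with one fixed matrix, and read off the Hessian.

The ingredients are classical. Schur complements were used for semidefinite constraints by Fletcher (1985) and Forsgren (2000), and in spectral theory $S$ is known as the Feshbach–Schur map (see Dusson et al. 2021). The persistence of sharp growth in the nonsmooth directions, which underlies the second step, is central to Lewis (2003). Our contribution is the direct argument that combines them.

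One correction to the statement is unavoidable. The Hessian formula (3.11) of Huang et al. (2017) lacks a term involving $D^2A$, and Example 3.1 below shows that it is false as printed. We prove the formula with this term restored. The term vanishes for affine $A$, and it is familiar from the Lagrangian Hessians of Overton and Womersley (1995) and Shapiro and Fan (1995). We need only convexity of $f$ rather than matrix convexity of $A$, and we do not use Assumption 3.1 of Huang et al. (2017), the surjectivity of $DA$.

The paper is organized as follows. Section 2 contains the definitions and the Schur complement lemma. The main theorem is proved in Sect. 3. Section 4 deduces the expansion of $f$ along the smooth trajectory, and Sect. 5 treats exact penalties for matrix inequalities. Section 6 concludes.

We write $S_n$ for the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the associated norm. The symbols $\succeq$ and $\succ$ refer to the Löwner order, $X^\dagger$ is the Moore–Penrose inverse, and $\star$ denotes the adjoint of a linear operator. The orthogonal projection onto a subspace $\mathcal U$ is $\operatorname{proj}_{\mathcal U}$, so $\operatorname{proj}_{\mathcal U}^\star$ is the inclusion of $\mathcal U$. The relative interior is denoted by $\operatorname{ri}$, and $RI$ is the line of scalar matrices.

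## 2 Preparation and preliminary results

### 2.1 The $\mathcal{VU}$-decomposition

Let $f:R^m\to R$ be convex. Then $\partial f(x^*)$ is a nonempty compact convex set, whose support function is the directional derivative $f'(x^*;\cdot)$ (Rockafellar 1970, Theorem 23.4). For $g^*\in\partial f(x^*)$ put

$$\mathcal V:=\operatorname{lin}(\partial f(x^*)-g^*),\qquad \mathcal U:=\mathcal V^\perp .$$

These subspaces do not depend on $g^*$. The $\mathcal U$-Lagrangian of $f$ at $(x^*,g^*)$ is

$$L(u):=\inf_{v\in\mathcal V}\{f(x^*+u+v)-\langle g^*,v\rangle\},\qquad u\in\mathcal U, \tag{2.1}$$

and $w(u)$ denotes the set of minimizers in (2.1). We use only these definitions from $\mathcal{VU}$-theory.

### 2.2 Matrix convexity and the Schur complement

Throughout the paper, *$A:R^m\to S_n$ is of class $C^k$, $2\le k\le\infty$, and $f=\lambda_1\circ A$ is convex.* Convexity holds in particular if $A$ is matrix convex, that is, if $q^\top A(\cdot)q$ is convex for every $q\in R^n$. Indeed, $f$ is the maximum of these functions over unit vectors $q$.

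Fix $x^*$. Let $A^*:=A(x^*)$, $\lambda^*:=f(x^*)$ and $\mathcal A:=DA(x^*)$, and let $r$ be the multiplicity of $\lambda^*$. After one constant orthogonal change of basis in $R^n$, we may assume that

$$A^*=\operatorname{diag}(\lambda^*I_r,\ \lambda^*I_{n-r}-\Lambda),\qquad \Lambda\succ0 .$$

All matrices in $S_n$ are partitioned accordingly. If $r=n$, the blocks with an index 2 are absent. Define the linear operators

$$Bh:=(\mathcal Ah)_{11}\in S_r,\qquad J(h,\tau):=Bh-\tau I_r\qquad(h\in R^m,\ \tau\in R).$$

On the open set $\Omega:=\{(x,t):tI-A_{22}(x)\succ0\}$, which contains $(x^*,\lambda^*)$, define

$$S(x,t):=A_{11}(x)-tI_r+A_{12}(x)\big(tI-A_{22}(x)\big)^{-1}A_{21}(x). \tag{2.2}$$

**Lemma 2.1**

*(i) For $(x,t)\in\Omega$, the numbers $f(x)-t$ and $\lambda_1(S(x,t))$ have the same sign (positive, zero or negative). Moreover, $S(x,t)=0$ if and only if $t$ is the largest eigenvalue of $A(x)$ and has multiplicity $r$.*

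*(ii) The mapping $S$ is $C^k$, with $S(x^*,\lambda^*)=0$ and $DS(x^*,\lambda^*)=J$.*

*Proof* With $C:=tI-A_{22}(x)\succ0$, block elimination gives

$$P^\top(A(x)-tI)P=\begin{pmatrix}S(x,t)&0\\0&-C\end{pmatrix},\qquad P:=\begin{pmatrix}I&0\\C^{-1}A_{21}(x)&I\end{pmatrix}.$$

By Sylvester's law of inertia, $A(x)-tI$ and $S(x,t)$ have equally many positive eigenvalues and equally many zero eigenvalues. This proves (i). Since $A_{12}(x^*)=0$, the last term of (2.2) vanishes together with its derivative at $(x^*,\lambda^*)$, which gives (ii). $\square$

## 3 $\mathcal{VU}$-space decomposition

### 3.1 $\mathcal{VU}$-space

The following first-order facts are well known (Overton 1992; Oustry 1999). We derive them from Lemma 2.1 to keep the argument self-contained. Let $\Delta:=\{Z\in S_r:Z\succeq0,\ \operatorname{tr}Z=1\}$.

**Proposition 3.1** *We have*

$$f'(x^*;h)=\lambda_1(Bh),\qquad \partial f(x^*)=B^\star\Delta,\qquad \mathcal U=\{h:Bh\in RI\}. \tag{3.1}$$

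*Proof* Let $\tau\ne\lambda_1(Bh)$. As $s\downarrow0$,

$$S(x^*+sh,\lambda^*+s\tau)=s(Bh-\tau I)+o(s).$$

Hence $f(x^*+sh)-\lambda^*-s\tau$ has the sign of $\lambda_1(Bh)-\tau$ for small $s>0$. Taking $\tau$ just above and just below $\lambda_1(Bh)$ proves the first formula.

Since $\lambda_1(Bh)=\max_{Z\in\Delta}\langle B^\star Z,h\rangle$, the compact convex sets $\partial f(x^*)$ and $B^\star\Delta$ have the same support function, so they coincide. Finally, $h\in\mathcal U$ means that $\langle\cdot,h\rangle$ is constant on $B^\star\Delta$. Equivalently, the largest and smallest eigenvalues of $Bh$ are equal. $\square$

For the identity mapping of $S_n$, the proposition gives the subdifferential and the $\mathcal U$-space of $\lambda_1$ at $A^*$:

$$\partial\lambda_1(A^*)=\{\operatorname{diag}(Z,0):Z\in\Delta\},\qquad \mathcal U_{\lambda_1}=\{Y\in S_n:Y_{11}\in RI\}. \tag{3.2}$$

Note that $\mathcal A^\star\operatorname{diag}(Z,0)=B^\star Z$ and that $\mathcal A\,\mathcal U\subset\mathcal U_{\lambda_1}$.

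### 3.2 The $\mathcal U$-Lagrangian function of $\lambda_1(A(x))$

**Definition 3.1** The transversality condition holds at $x^*$ if

$$\textbf{(T)}\qquad \operatorname{range}\mathcal A+\mathcal U_{\lambda_1}=S_n .$$

By (3.2), condition (T) says exactly that $J$ maps $R^m\times R$ onto $S_r$.

Given $G^*=\operatorname{diag}(Z,0)\in\partial\lambda_1(A^*)$, define an operator $H$ on $S_n$ and a matrix $K\in S_m$ by

$$HY:=G^*Y(\lambda^*I-A^*)^\dagger+(\lambda^*I-A^*)^\dagger YG^*,\qquad K_{ij}:=\Big\langle G^*,\frac{\partial^2A}{\partial x_i\partial x_j}(x^*)\Big\rangle .$$

Since $(\lambda^*I-A^*)^\dagger=\operatorname{diag}(0,\Lambda^{-1})$, we have

$$\langle Y',HY\rangle=2\operatorname{tr}\big(ZY_{12}\Lambda^{-1}Y'_{21}\big). \tag{3.3}$$

Thus $H$ is symmetric and positive semidefinite. We can now state the main result.

**Theorem 3.1** *Let $A$ be $C^k$, $2\le k\le\infty$, and let $f=\lambda_1\circ A$ be convex. Assume that (T) holds at $x^*$, and take $g^*\in\operatorname{ri}\partial f(x^*)$.*

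*(i) For $u\in\mathcal U$ near $0$, the set $w(u)$ is a singleton $\{v(u)\}$. The mappings $v$ and $L$ are $C^k$ near $0$, with $v(0)=0$ and $Dv(0)=0$.*

*(ii) There is a unique $G^*\in\partial\lambda_1(A^*)$ with $\mathcal A^\star G^*=g^*$. Moreover, $\nabla L(0)=\operatorname{proj}_{\mathcal U}g^*$ and*

$$\nabla^2L(0)=\operatorname{proj}_{\mathcal U}\circ\big(\mathcal A^\star\circ H\circ\mathcal A+K\big)\circ\operatorname{proj}^\star_{\mathcal U}. \tag{3.4}$$

*(iii) The matrix $G^*$ lies in $\operatorname{ri}\partial\lambda_1(A^*)$. Let $L_{\lambda_1}$ be the $\mathcal U$-Lagrangian of $\lambda_1$ at $(A^*,G^*)$, and let $\mathcal B:=\operatorname{proj}_{\mathcal U_{\lambda_1}}\circ\mathcal A\circ\operatorname{proj}^\star_{\mathcal U}$. Then $\nabla^2L_{\lambda_1}(0)=\operatorname{proj}_{\mathcal U_{\lambda_1}}\circ H\circ\operatorname{proj}^\star_{\mathcal U_{\lambda_1}}$ and*

$$\nabla^2L(0)=\mathcal B^\star\circ\nabla^2L_{\lambda_1}(0)\circ\mathcal B+\operatorname{proj}_{\mathcal U}\circ K\circ\operatorname{proj}^\star_{\mathcal U}. \tag{3.5}$$

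*Proof* **Step 1: solving $S=0$.** By (3.1), $J(h,\tau)=0$ forces $h\in\mathcal U$, so $J$ is injective on $\mathcal V\times R$. Also $J(\mathcal U\times\{0\})\subset RI=J(\{0\}\times R)$, so restricting $J$ to $\mathcal V\times R$ does not change its range. By (T), this restriction is an isomorphism onto $S_r$.

The implicit function theorem now gives $C^k$ mappings $v(u)\in\mathcal V$ and $t(u)\in R$, defined for small $u\in\mathcal U$, with $v(0)=0$, $t(0)=\lambda^*$ and

$$S(\mathcal X(u),t(u))=0,\qquad\text{where }\ \mathcal X(u):=x^*+u+v(u). \tag{3.6}$$

These are the only zeros of $S$ near $(x^*,\lambda^*)$, and $f(\mathcal X(u))=t(u)$ by Lemma 2.1. Differentiating (3.6) at $0$ gives $J(u+Dv(0)u,\,Dt(0)u)=0$. Hence $Dv(0)u\in\mathcal U\cap\mathcal V=\{0\}$.

**Step 2: $v(u)$ is the minimizer.** Since $g^*\in\operatorname{ri}\partial f(x^*)$, there is $\eta>0$ such that $g^*+\eta h/\|h\|\in\partial f(x^*)$ for all nonzero $h\in\mathcal V$. Writing $\hat h:=(h,\langle g^*,h\rangle)$, we obtain from (3.1)

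$$\lambda_1(J\hat h)=f'(x^*;h)-\langle g^*,h\rangle\ge\eta\|h\|\qquad(h\in\mathcal V).$$

By continuity of $DS$, there is an open ball $N\subset\Omega$ centered at $(x^*,\lambda^*)$ such that $\|(DS(z)-J)\hat h\|\le\frac\eta2\|h\|$ for all $z\in N$ and $h\in\mathcal V$.

Fix $u$ so small that $z:=(\mathcal X(u),t(u))\in N$, and take any nonzero $h\in\mathcal V$ with $z+\hat h\in N$. Since $S(z)=0$, the mean value inequality gives $\|S(z+\hat h)-J\hat h\|\le\frac\eta2\|h\|$. As $\lambda_1$ is $1$-Lipschitz,

$$\lambda_1(S(z+\hat h))\ge\tfrac\eta2\|h\|>0 .$$

By Lemma 2.1, this means that

$$f(\mathcal X(u)+h)>t(u)+\langle g^*,h\rangle=f(\mathcal X(u))+\langle g^*,h\rangle .$$

So $v(u)$ is a strict local minimizer of the convex function in (2.1), and hence its only global minimizer. Consequently

$$L(u)=t(u)-\langle g^*,v(u)\rangle \tag{3.7}$$

is $C^k$, and (i) is proved.

**Step 3: the derivatives.** By (3.1), choose $Z\in\Delta$ with $B^\star Z=g^*$, and put $G^*=\operatorname{diag}(Z,0)$. Take the scalar product of (3.6) with $Z$. Since $\operatorname{tr}Z=1$, this gives, with $x=\mathcal X(u)$,

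$$t(u)=\langle G^*,A(x)\rangle+\big\langle Z,\ A_{12}(x)\big(t(u)I-A_{22}(x)\big)^{-1}A_{21}(x)\big\rangle .$$

We have $x-x^*=u+v(u)$ with $v(u)=o(\|u\|)$. By Taylor's formula, the first term equals

$$\lambda^*+\langle g^*,u+v(u)\rangle+\tfrac12\langle u,Ku\rangle+o(\|u\|^2).$$

In the second term, $A_{12}(x)=(\mathcal Au)_{12}+o(\|u\|)$ and the inverse tends to $\Lambda^{-1}$. By (3.3), this term equals $\frac12\langle\mathcal Au,H\mathcal Au\rangle+o(\|u\|^2)$. On substituting into (3.7), the quantity $\langle g^*,v(u)\rangle$ cancels:

$$L(u)=\lambda^*+\langle g^*,u\rangle+\tfrac12\big\langle u,(\mathcal A^\star H\mathcal A+K)u\big\rangle+o(\|u\|^2). \tag{3.8}$$

Since $L$ is $C^2$, this proves the formulas in (ii).

It remains to check uniqueness and (iii). If $B^\star W=0$ and $\operatorname{tr}W=0$ for some $W\in S_r$, then $W$ is orthogonal to $\operatorname{range}J=S_r$, so $W=0$. Thus $\mathcal A^\star$ is injective on the affine hull of $\partial\lambda_1(A^*)$, and it maps $\partial\lambda_1(A^*)$ onto $\partial f(x^*)$. It follows that $G^*$ is unique and lies in $\operatorname{ri}\partial\lambda_1(A^*)$.

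We may therefore apply (i) and (ii) to the identity mapping of $S_n$ at $(A^*,G^*)$, for which (T) is trivial and $K=0$. This gives $\nabla^2L_{\lambda_1}(0)$. Formula (3.5) follows from (3.4) because $\mathcal A\,\mathcal U\subset\mathcal U_{\lambda_1}$. $\square$

*Remark 3.1* Formulas (3.11) and (3.13) of Huang et al. (2017) are (3.4) and (3.5) without $K$. They are therefore valid exactly when $\langle u,Ku\rangle=0$ for all $u\in\mathcal U$, for instance when $A$ is affine. The term is lost when their gradient formula (3.18) is differentiated with $DA(x)^\star$ held fixed. The next example satisfies all their hypotheses and shows that the term is needed.

*Example 3.1* Let $A(X)=X^2$ on $S_n\cong R^{n(n+1)/2}$, which is their Example 2.2, and let $X^*=I$. The mapping is matrix convex, since $q^\top X^2q=\|Xq\|^2$. Its derivative $\mathcal A=2\,\mathrm{Id}$ is invertible, so (T) holds.

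Here $r=n$, $H=0$, $\mathcal U=RI$, and $\mathcal V$ consists of the matrices of trace zero. Take $g^*=\frac2nI\in\operatorname{ri}\partial f(I)$, so that $G^*=\frac1nI$. For $v\in\mathcal V$ we have $\langle g^*,v\rangle=0$ and

$$f((1+s)I+v)\ge\tfrac1n\operatorname{tr}\big[((1+s)I+v)^2\big]=(1+s)^2+\tfrac1n\|v\|^2,$$

with equality at $v=0$. Hence $L(sI)=(1+s)^2$, whose second derivative is $2$. The formula without $K$ gives $0$, whereas (3.4) gives $\langle G^*,2I\rangle=2$.

*Remark 3.2* Apart from the uniqueness of $G^*$ and part (iii), condition (T) was used only to apply the implicit function theorem. For that purpose the following weaker condition suffices:

$$\textbf{(T}_0\textbf{)}\qquad S(x,t)\in\operatorname{range}J\quad\text{for all }(x,t)\text{ near }(x^*,\lambda^*).$$

Indeed, one then regards $S$ as a mapping into $\operatorname{range}J$, and Steps 1–3 are unchanged. Thus, with (T$_0$) in place of (T), part (i) still holds, and the formulas in (ii) hold for every $G^*\in\partial\lambda_1(A^*)$ with $\mathcal A^\star G^*=g^*$.

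## 4 Smooth trajectory and second-order expansion

Let $\mathcal W_r$ be the set of points $x$ at which $\lambda_1(A(x))$ has multiplicity $r$. Earlier proofs begin with the structure of this set. Here it is a consequence.

**Corollary 4.1** *Under the assumptions of Theorem 3.1, $\mathcal W_r$ coincides near $x^*$ with the trajectory $\{\mathcal X(u)\}$, which does not depend on $g^*$. In particular, $\mathcal W_r$ is a $C^k$ manifold near $x^*$, with tangent space $\mathcal U$ at $x^*$. If $x^*+d\in\mathcal W_r$ and $d\to0$, then*

$$f(x^*+d)=f(x^*)+\langle g^*,d\rangle+\tfrac12\big\langle\operatorname{proj}_{\mathcal U}d,\ \nabla^2L(0)\operatorname{proj}_{\mathcal U}d\big\rangle+o(\|d\|^2).$$

*Proof* For $x$ near $x^*$, the point $(x,f(x))$ is near $(x^*,\lambda^*)$. By Lemma 2.1, $x\in\mathcal W_r$ if and only if $S(x,f(x))=0$. By Step 1, which did not involve $g^*$, this holds if and only if $x=\mathcal X(u)$ with $u=\operatorname{proj}_{\mathcal U}(x-x^*)$. The statement on the tangent space follows from $Dv(0)=0$.

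Finally, if $x^*+d=\mathcal X(u)$, then $d=u+v(u)$ and $f(x^*+d)=L(u)+\langle g^*,v(u)\rangle$. Now apply (3.8). $\square$

## 5 Application

Let $F:R^m\to S_n$ be $C^k$ and matrix convex, as in a convex bilinear matrix inequality. For the problem $\min\{c^\top x:F(x)\preceq0\}$ and $\mu>0$, consider the penalty function

$$\mathcal P(x):=c^\top x+\mu\max\{0,\lambda_1(F(x))\}=\lambda_1(A(x)),\qquad A(x):=(c^\top x)I_{n+1}+\mu\operatorname{diag}(0,F(x)).$$

Condition (T) for this matrix convex mapping is equivalent to condition (T′) of Huang et al. (2017). Theorem 3.1 therefore contains their Theorem 5.6, with the Hessian corrected to (3.4).

However, (T) fails whenever the constraint is active, that is, when $\lambda_1(F(x^*))=0$. In that case $r\ge2$, and the first row of $J(h,\tau)$ always vanishes off the diagonal. Remark 3.2 handles this case under the usual nondegeneracy condition of semidefinite programming (Shapiro 1997).

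**Proposition 5.1** *Suppose that $\lambda_1(F(x^*))=0$, and let the columns of $Q\in R^{n\times s}$ be an orthonormal basis of $\ker F(x^*)$. Assume that $h\mapsto Q^\top(DF(x^*)h)Q$ maps $R^m$ onto $S_s$, and take $g^*\in\operatorname{ri}\partial\mathcal P(x^*)$.*

*Then $\mathcal U$ is the kernel of this mapping, and the $\mathcal U$-Lagrangian $L$ of $\mathcal P$ is $C^k$ near $0$. There is a unique $\Gamma=QWQ^\top$, $W\in S_s$, with $g^*=c+DF(x^*)^\star\Gamma$. For $u\in\mathcal U$ and $E:=DF(x^*)u$,*

$$\langle u,\nabla^2L(0)u\rangle=\langle\Gamma,D^2F(x^*)[u,u]\rangle-2\operatorname{tr}\big(\Gamma EF(x^*)^\dagger E\big).$$

*Proof* Choose an orthonormal basis of $R^n$ that begins with the columns of $Q$. Then $r=s+1$ and

$$J(h,\tau)=(c^\top h-\tau)I_r+\mu\operatorname{diag}\big(0,\ Q^\top(DF(x^*)h)Q\big).$$

Together with (3.1), this gives the description of $\mathcal U$. It also shows that $\operatorname{range}J=\{\operatorname{diag}(a,Y):a\in R,\ Y\in S_s\}$. The first row of $A(x)$ vanishes off the diagonal, so by (2.2) the same is true of $S(x,t)$. Hence (T$_0$) holds and Remark 3.2 applies.

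Choose $G^*\in\partial\lambda_1(A^*)$ with $\mathcal A^\star G^*=g^*$, and let $\Gamma$ be $\mu$ times its lower right $n\times n$ block. By (3.2), $\Gamma$ has the required form and $g^*=c+DF(x^*)^\star\Gamma$. The surjectivity assumption makes $\Gamma$ unique. Finally, substitute

$$\mathcal Au=(c^\top u)I+\mu\operatorname{diag}(0,E),\qquad(\lambda^*I-A^*)^\dagger=-\mu^{-1}\operatorname{diag}(0,F(x^*)^\dagger)$$

into (3.4). The multiple of $I$ contributes nothing, since $HI=0$ by (3.3), and the stated formula follows. $\square$

## 6 Conclusions

For a convex maximum eigenvalue function, under transversality and at a relative interior subgradient, the equation $S(x,t)=0$ determines the smooth trajectory, the $\mathcal U$-Lagrangian and its Hessian. The argument loses no order of differentiability, and it identifies the second-derivative term needed for nonlinear mappings. We have not revisited the algorithms of Huang et al. (2017), but a Newton step based on the $\mathcal U$-Hessian of a nonlinear mapping should include this term.
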